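# When Is the Parametrix a Mercer Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lafferty and Lebanon proposed replacing the heat kernel of a statistical manifold by its parametrix, a truncated short-time expansion, and argued that the result is positive-definite for small diffusion times. We determine exactly when this holds for the two families they study. Consider the spherical normal family of dimension $n\ge2$, which is hyperbolic space, and take the parametrix without a cut-off. For $n\neq3$, the parametrix of order $m$ is positive-definite for small times if and only if $m-\lfloor n/2\rfloor+1$ is a non-negative even integer. For $n=3$ every order works. Thus the order must grow linearly with the dimension, and adding a term to a valid kernel can make it invalid. For $n=2$ the leading term is positive-definite at all times. For the multinomial family with at least three outcomes, no parametrix is positive-definite at any time, even on a small open set.

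**Keywords:** Kernels, heat equation, parametrix, information geometry, hyperbolic space.

## 1 Introduction

A statistical family carries a natural geometry, given by its Fisher information, and the heat kernel of that geometry is a natural measure of similarity between distributions. This is the basis of the information diffusion kernels of Lafferty and Lebanon (2004). Because heat kernels are seldom available explicitly, they suggest keeping finitely many terms of the short-time expansion. Their Section 2.3.1 asserts that such a truncation is positive-definite once the time $t$ is small enough, on the grounds that its smallest eigenvalue is continuous in $t$ and equals one at $t=0$.

After normalization, that argument is correct for a fixed finite set of distinct points. It does not give one time that works for all samples. On a compact region the integral operator is compact for $t>0$, so it cannot converge in norm to the identity.

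Later work has concentrated on the geodesic Gaussian $\exp(-d^2/4t)$, which omits all curvature corrections. On a complete manifold, this kernel is positive-definite for every $t$ only in the Euclidean case (Feragen et al., 2015, Jayasumana et al., 2015). It is positive-definite for no $t$ on the circle (Da Costa et al., 2023a), on closed manifolds that are not simply connected (Li, 2023), and on compact symmetric spaces and hyperbolic 3-space (Da Costa et al., 2023b). These results do not decide the question for the parametrix, since the corrections matter. On hyperbolic 3-space, and more generally on symmetric spaces of complex groups, the leading term is already a multiple of the heat kernel (Gangolli, 1968). Outside such exact cases, we know of no earlier proof that a parametrix on a curved space is positive-definite.

In this paper we settle the question in every dimension $n\ge 2$ and for every order, for both the spherical normal and the multinomial family. For the spherical normal family, the orders $m$ that give a Mercer kernel for small $t$, with no cut-off applied, are as follows.

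| Dimension $n$ | 2 | 3 | 4, 5 | 6, 7 | general $n\ne3$ |
|---|---|---|---|---|---|
| Orders $m$ | 0, 2, 4, … | all | 1, 3, 5, … | 2, 4, 6, … | $\lfloor n/2\rfloor-1,\ \lfloor n/2\rfloor+1,\ \dots$ |

Every other order fails, for all small $t$, on every open set. In particular $\lfloor n/2\rfloor-1$ is a sharp lower bound on the order. In even dimensions, where the heat kernel is given by an integral, the valid orders supply elementary Mercer kernels that match its expansion to any prescribed order. For $n=2$ the leading term is valid at all times, and this extends to normal distributions with diagonal covariance in any number of variables.

For the multinomial family, no order works at any time. The obstruction is the presence of conjugate points. On any connected real-analytic manifold that has them, the parametrix of order $m$ can be positive-definite on an open set for at most $m$ values of $t$.

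Section 2 gives the definitions and the obstruction from conjugate points. Section 3 finds the singularities of the coefficients in constant curvature and treats the multinomial. Section 4 shows that in hyperbolic space the sign of a single pole, at the imaginary distance $i\pi$, decides positive-definiteness. Section 5 discusses the results.

## 2 The Parametrix and Positive-Definiteness

### 2.1 Basic Definitions

A continuous symmetric kernel is *positive-definite*, or a *Mercer kernel*, on a set $U$ if all its Gram matrices on finite subsets of $U$ are positive semidefinite. Equivalently, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a *feature map* $\Phi$ from $U$ to a Hilbert space. Open sets are always assumed nonempty.

Let $M$ be a Riemannian manifold of dimension $n\ge2$, and write
$$a=\frac{n-1}{2},\qquad r=d(x,y),\qquad g_t=(4\pi t)^{-n/2}e^{-r^2/4t}.$$
The *parametrix of order $m$* is defined near the diagonal by
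$$P_t^{(m)}(x,y)=g_t\sum_{j=0}^m\psi_j(x,y)\,t^j. \tag{1}$$
Here $\psi_0(x,\exp_xv)=|\det d_v\exp_x|^{-1/2}$, and the remaining coefficients are the unique smooth functions for which
$$(\Delta-\partial_t)P_t^{(m)}=t^mg_t\,\Delta\psi_m\qquad\text{for all }m. \tag{2}$$
See Rosenberg (1997). The coefficients are real-analytic when the metric is.

Lafferty and Lebanon multiply (1) by a cut-off that equals one near the diagonal. Our negative results hold on arbitrarily small open sets, so they apply with or without a cut-off. Our positive results concern (1) itself, which is defined globally on hyperbolic space.

Scaling the metric by a constant only rescales $t$ and multiplies (1) by a positive number. We therefore identify the spherical normal family $\{\mathcal N(\mu,\sigma^2I_{n-1})\}$ with the space $\mathbb H^n$ of curvature $-1$. Likewise we identify the multinomial family on $n+1$ outcomes with the open positive orthant of the unit sphere $\mathbb S^n$ (Lafferty and Lebanon, 2004, Sections 3.2 and 3.3).

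### 2.2 Continuation of Feature Maps

For analytic kernels, positive-definiteness spreads from an open set. The argument goes back to Calabi (1953).

**Lemma 1** *Let $M$ be a connected real-analytic manifold. Let $K$ be real-analytic near the diagonal of $M\times M$ and positive-definite on an open set. Then a feature map on that set is analytic, and it continues analytically along every path, remaining locally a feature map for $K$. If $K$ is analytic on all of $M\times M$, then it is positive-definite on $M$.*

**Proof** A local feature map of a smooth kernel is smooth, and in coordinates
$$\|\partial^\nu\Phi(x)\|^2=\partial_x^\nu\partial_y^\nu K(x,y)\big|_{y=x}\le C\,(\nu!)^2\,\delta^{-2|\nu|}.$$
The constants depend only on $K$ and are locally uniform on $M$. Hence $\Phi$ is analytic, with radius of convergence locally bounded below. By the identity theorem, its Taylor series is again a feature map on a ball whose radius is locally bounded below. This gives continuation along paths.

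If $K$ is analytic everywhere, continue the identity $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ first in $x$ and then in $y$. It holds for any choice of branches, so $K$ is positive-definite on $M$. ■

The lemma explains why the cut-off has to be omitted on $\mathbb H^n$. A Mercer kernel that is analytic near the diagonal has an analytic feature map, so it cannot vanish at all large distances unless it is zero.

**Theorem 2** *Let $M$ be a connected real-analytic Riemannian manifold containing a geodesic with a pair of conjugate points. Then there are at most $m$ values of $t>0$ for which $P_t^{(m)}$ is positive-definite on some open set.*

**Proof** Let $x(s)$ be a unit speed geodesic, with $x(T)$ the first point conjugate to $x(0)$. Suppose that $P_t^{(m)}$ is positive-definite on an open set. Continue a feature map to $x(0)$, and then along the geodesic. For small $s$,
$$\sum_{j=0}^m\psi_j(x(0),x(s))\,t^j=(4\pi t)^{n/2}e^{s^2/4t}\,\langle\Phi(x(0)),\Phi(x(s))\rangle. \tag{3}$$
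Thus the left side extends analytically to $[0,T]$. If this happens for $m+1$ values of $t$, then inverting a Vandermonde matrix shows that $\psi_0(x(0),x(s))$ extends analytically to $[0,T]$. But its continuation to $[0,T)$ is $|\det d_{s\dot x(0)}\exp_{x(0)}|^{-1/2}$, which is unbounded as $s\to T$. ■

## 3 The Parametrix on Statistical Manifolds

### 3.1 Coefficients for Gaussian Geometry

On $\mathbb H^n$ we have $\psi_0=S(r)^{-a}$, where $S(r)=\sinh r/r$. The radial Laplacian is $\partial_r^2+2a\coth r\,\partial_r$. A direct calculation gives $\Delta(\psi_0f)=\psi_0\,\mathcal Lf$ for radial $f$, where
$$\mathcal L=\partial_r^2+\frac{2a}{r}\partial_r-a^2-a(a-1)\left(\frac1{\sinh^2r}-\frac1{r^2}\right).$$
Write $\psi_j=\psi_0v_j$. Then (2) becomes
$$v_0=1,\qquad (j+r\partial_r)v_j=\mathcal Lv_{j-1}, \tag{4}$$
whose unique smooth solution is $v_j(r)=\int_0^1x^{j-1}(\mathcal Lv_{j-1})(xr)\,dx$. For example,
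$$v_1=-a^2+a(a-1)\,\frac{r\coth r-1}{r^2}.$$
Let $\tilde v_j$ be defined by (4) with $\mathcal L+a^2$ in place of $\mathcal L$. The two formal series in $t$ differ by the factor $e^{-a^2t}$, so
$$v_j=\sum_{i=0}^j\frac{(-a^2)^{j-i}}{(j-i)!}\,\tilde v_i. \tag{5}$$
All these functions are even in $r$. We regard them as functions of $z=\pi^2+r^2$, so that $z=0$ corresponds to $r=i\pi$.

**Lemma 3** *The functions $v_j$ and $\tilde v_j$ are polynomials in $1/r$ and $\coth r$. They are meromorphic in $z$, with all poles in $(-\infty,0]$. Near $z=0$ each has the form $c_jz^{-j}+O(|z|^{1-j})$, where*
$$c_0=1,\qquad c_{j+1}=\frac{2(a+j)(a-j-1)}{j+1}\,c_j. \tag{6}$$
*If $n$ is odd, then $\tilde v_j=0$ for $j\ge a$.*

**Proof** When $a$ is a positive integer, the heat kernel is (Grigor'yan and Noguchi, 1998)
$$K_t=(-2\pi)^{-a}(4\pi t)^{-1/2}e^{-a^2t}\left(\frac1{\sinh r}\,\partial_r\right)^ae^{-r^2/4t}.$$
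Carrying out the differentiations gives $e^{-a^2t}g_t\psi_0$ times a polynomial in $t$ of degree at most $a-1$, with constant term one. Its coefficients are smooth and are polynomials in $1/r$ and $\coth r$. By the heat equation they satisfy the recursion defining $\tilde v_j$. Together with (5), this proves the first and last assertions for odd $n$.

The recursion makes sense for all real $a$, and it shows that $v_j$ and $\tilde v_j$ are polynomials in $a$ of degree at most $2j$. Interpolation at $a=1,\dots,2j+1$ therefore proves the first assertion in general. Since the functions are even and regular at $r=0$, their poles lie among the points $z=\pi^2(1-l^2)$, $l\ge1$.

In the variable $z$ we have
$$r\partial_r=2(z-\pi^2)\partial_z,\qquad \partial_r^2+\frac{2a}r\partial_r=4(z-\pi^2)\partial_z^2+2n\,\partial_z,$$
and $\sinh^{-2}r=-4\pi^2z^{-2}+O(|z|^{-1})$. Hence
$$\mathcal Lz^{-j}=4\pi^2(a+j)(a-j-1)\,z^{-j-2}+O(|z|^{-j-1}).$$
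The operator $j+1+r\partial_r$ raises the order $\ell\geq1$ of a pole by one and multiplies its leading coefficient by $2\pi^2\ell$. Induction in (4) now gives (6). Adding $a^2$ to $\mathcal L$ does not affect this calculation. ■

Put $m_0=\lfloor n/2\rfloor-1$, and call $m$ *admissible* if $m-m_0$ is a non-negative even integer. The error in the heat equation is described by
$$\chi=-\mathcal Lv_m,\qquad (\partial_t-\Delta)P_t^{(m)}=t^mg_t\,\psi_0\,\chi. \tag{7}$$

**Lemma 4** *Let $n\ne3$. There are a real number $\chi_\infty$, a real number $\gamma\neq0$ and an integer $k\ge2$ such that*
$$\chi(z)=\gamma z^{-k}\,(1+O(|z|))\quad\text{as }z\to0,$$
$$\chi(z)=\chi_\infty+O(|z|^{-1/2})\quad\text{as }z\to\infty\text{ with }|\arg z|\le7\pi/8.$$
*Moreover $\gamma>0$ if and only if $m$ is admissible, and in that case $k\ge a$.*

**Proof** The function $\chi$ is a polynomial in $1/r$ and $\coth r$. For large $z$ in the sector, $\operatorname{Re}r$ is comparable to $|z|^{1/2}$. This gives the behavior at infinity.

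By (4), $\chi=-(m+1+r\partial_r)v_{m+1}$. So if $v_{m+1}$ has leading term $\lambda z^{-\ell}$ with $\ell\ge1$, then $k=\ell+1$ and $\gamma=-2\pi^2\ell\lambda$. By (6), $c_j>0$ for $j\le m_0$. There are three cases.

If $m<m_0$, then $\ell=m+1$ and $\lambda=c_{m+1}>0$, so $\gamma<0$.

If $m\ge m_0$ and $n$ is even, then the factor $a-j-1$ in (6) is negative for every $j\ge m_0$. Thus $\lambda=c_{m+1}$ has sign $(-1)^{m+1-m_0}$, and $k=m+2>a$.

If $m\ge m_0$ and $n\ge5$ is odd, then $m_0=a-1\ge1$ and $\tilde v_i=0$ for $i>m_0$. By (5),
$$\ell=m_0,\qquad \lambda=\frac{(-a^2)^{m+1-m_0}}{(m+1-m_0)!}\,c_{m_0}.$$
Again $\lambda$ has sign $(-1)^{m+1-m_0}$, and now $k=a$. ■

### 3.2 Multinomial Geometry

On the sphere, the pole at $z=0$ lies at a real distance. It is outside the orthant, but Lemma 1 shows that it still has an effect there.

**Theorem 5** *For the multinomial family with $n\ge2$, for every $m\ge0$ and every $t>0$, the parametrix $P_t^{(m)}$ is not positive-definite on any open set.*

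**Proof** Let $\theta$ denote distance on $\mathbb S^n$. The substitution $r=i\theta$ turns $\mathcal L$ into the negative of the corresponding operator for the sphere. By (5), the spherical parametrix divided by its Gaussian factor is
$$\left(\frac\theta{\sin\theta}\right)^a\ \sum_{j=0}^m(-t)^j\,\tilde v_j\sum_{l=0}^{m-j}\frac{(a^2t)^l}{l!},\qquad z=\pi^2-\theta^2. \tag{8}$$
Let $j^*=m$ for even $n$, and $j^*=\min(m,a-1)$ for odd $n$. By Lemma 3 the terms with $j>j^*$ vanish, and $c_{j^*}\ne0$. The inner sums are positive, so the outer sum is asymptotic to a nonzero multiple of $z^{-j^*}$. Hence (8) is unbounded as $\theta\to\pi$.

If the parametrix were positive-definite on an open subset of the orthant, then (3), applied on the whole sphere, would extend (8) analytically to $[0,\pi]$. This is a contradiction. ■

The kernel used in the experiments of Lafferty and Lebanon also omits $\psi_0$. Its failure follows from known results. By Lemma 1, positive-definiteness on an open subset of the orthant would extend to an open hemisphere, and by continuity to a great circle in its boundary. This is excluded by Da Costa et al. (2023a).

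## 4 Spectral Bounds for Gaussian Geometry

Hyperbolic space has no conjugate points, and the answer there is more delicate. As in Da Costa et al. (2023b), we test positive-definiteness with the spherical transform. In this section $c$ and $C$ denote positive constants that depend only on $n$ and $m$ and may change from line to line.

### 4.1 The Spherical Transform

Let $f$ be a smooth radial function on $\mathbb H^n$ that decays, with all its derivatives, faster than every exponential. Let $\varphi_\xi$ be the radial solution of $\Delta\varphi_\xi=-(\xi^2+a^2)\varphi_\xi$ with $\varphi_\xi(0)=1$, and put $\hat f(\xi)=\int f\varphi_\xi\,d\mathrm{vol}$. We use two classical facts.

First, $f(d(x,y))$ is positive-definite if and only if $\hat f(\xi)\ge0$ for all real $\xi$. This is the $L^2$-Godement theorem of Da Costa et al. (2023b, Section 3), whose integrability condition holds here because $\hat f$ decays rapidly.

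Second, $\hat f$ is the Fourier transform of the Abel transform (Koornwinder, 1984):
$$\hat f(\xi)=\int_{\mathbb R}e^{i\xi u}\mathcal Af(u)\,du,\qquad \mathcal Af(u)=\int_{\mathbb R^{n-1}}f\left(\operatorname{arccosh}\left(\cosh u+\tfrac12|x|^2\right)\right)dx.$$

In the last integral let $r$ be the argument of $f$, and put $Y=r^2-u^2$. Then
$$|x|^2=Y\,S\!\left(\tfrac{r+u}2\right)S\!\left(\tfrac{r-u}2\right),\qquad d|x|^2=S(r)\,dY.$$
Polar coordinates give, for bounded radial $h$,
$$\mathcal A(g_s\psi_0h)(u)=\frac{e^{-u^2/4s}}{\sqrt{4\pi s}}\;E_s\!\left[R^{a-1}h(r)\right],\qquad R=\frac{S(\frac{r+u}2)\,S(\frac{r-u}2)}{S(r)}. \tag{9}$$
Here $r^2=u^2+Y$, and $E_s$ is expectation over $Y>0$ with density $Y^{a-1}e^{-Y/4s}/(\Gamma(a)(4s)^a)$.

### 4.2 The Hyperbolic Plane

In dimension two, formula (9) can be analyzed exactly.

**Theorem 6** *The kernel $(r/\sinh r)^{1/2}\,e^{-r^2/4t}$ is positive-definite on $\mathbb H^2$ for every $t>0$.*

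**Proof** Fix $Y$, and let $A=(r+u)/2$, $B=(r-u)/2$ and $q=AB=Y/4$. From $\coth A=\sum_{j\in\mathbb Z}A/(A^2+\pi^2j^2)$ we obtain
$$\frac1R=\frac{AB\,(\coth A+\coth B)}{A+B}=\sum_{j\in\mathbb Z}\frac{q\,(q+\pi^2j^2)}{(q+\pi^2j^2)^2+\pi^2j^2u^2}.$$
As a function of $u^2$, this is positive on $(0,\infty)$, holomorphic off $(-\infty,0]$, and maps the upper half-plane into the lower half-plane. Its square root has the same three properties. Any such function is a Stieltjes function, and hence completely monotone (Schilling et al., 2012, Chapters 2 and 7).

Thus $R^{-1/2}$ is a non-negative mixture of the functions $e^{-\eta u^2}$, $\eta\ge0$. Apply (9) with $a=\frac12$ and $h=1$. It shows that $\mathcal AP_t^{(0)}$ is a non-negative mixture of centered Gaussians, so its Fourier transform is non-negative. ■

The leading parametrix of a Riemannian product is the product of those of its factors. Consequently, for normal distributions with diagonal covariance in any number of variables, it is a Mercer kernel for all $t>0$. Up to a constant factor it equals
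$$\prod_i\left(\frac{r_i}{\sinh r_i}\right)^{1/2}e^{-r_i^2/2t},\qquad \cosh r_i=1+\frac{(\mu_i-\mu_i')^2+2(\sigma_i-\sigma_i')^2}{4\sigma_i\sigma_i'}.$$

### 4.3 The Error Term as a Mixture of Gaussians

In general the mixture has weights of both signs, and we need estimates on them that are uniform in time. Assume $n\ne3$, and let $\chi,\chi_\infty,\gamma,k$ be as in Lemma 4. From now on put $z=\pi^2+u^2$, so that $\pi^2+r^2=z+Y$. The product formula $S(x)=\prod_{j\ge1}(1+x^2/\pi^2j^2)$ gives
$$R(z,Y)=\prod_{j\ge1}\frac{z+\alpha_j}{z+\beta_j},$$
where
$$\alpha_j=\pi^2(j^2-1)+\frac Y2+\frac{Y^2}{16\pi^2j^2},\qquad \beta_j=\pi^2(j^2-1)+Y.$$
The expectation in (9) with $h=\chi$ is
$$M_s(z)=E_s[G],\qquad G=R(z,Y)^{a-1}\chi(z+Y).$$

**Lemma 7** *There is $s_0\in(0,1]$, depending only on $n$ and $m$, such that for $0<s\le s_0$ and $z>0$,*
$$M_s(z)=\chi_\infty+\int_0^\infty e^{-\eta z}L_s(\eta)\,d\eta, \tag{10}$$
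*where $L_s$ is real and has the following properties.*

1. *For $\eta\le1$, $\ |L_s(\eta)|\le C\eta^{-1/2}$.*
2. *For $\eta\ge1$, $\ |L_s(\eta)-\gamma\eta^{k-1}/\Gamma(k)|\le C\eta^{k-1}(\eta^{-1}+s\eta)$.*
3. *If $m$ is admissible, there is $\eta_0\ge1$, independent of $s$, such that $L_s(\eta)\ge c\,\eta^{k-1}(1+s\eta)^{-a}$ for all $\eta\ge\eta_0$.*

**Proof** *Estimates in a sector.* Let $\rho=|z|+Y$, and define
$$\Sigma=\{z\ne0:|\arg z|\le3\pi/4\},\qquad \Sigma_Y=\{z\neq -Y/4:|\arg(z+Y/4)|<7\pi/8\}.$$
The set $\Sigma_Y$ contains a disc of radius $c\rho$ about each $z\in\Sigma$. Also,
$$|z+x|\ge c\,(|z|+x)\qquad\text{for }z\in\Sigma_Y,\ x\ge Y/2. \tag{11}$$
On $\Sigma_Y$ define $\log R=\sum_j\int_{\beta_j}^{\alpha_j}dx/(z+x)$. We compare $R$ and $G$ with
$$R_0=\frac{z+Y/2}{z+Y},\qquad G_0=R_0^{a-1}(z+Y)^{-k}.$$
By (11), the first term of $\log R$ differs from $\log R_0$ by at most $CY$. For $j\ge2$, the $j$th term has modulus at most $C(Y+Y^2/j^2)/(j^2+Y)\le CY/j^2$. Hence
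$$|\log R_0|\le C,\qquad |\log R-\log R_0|\le CY.$$
For $|z|\ge1$, (11) also gives
$$|\log R|\le C(Y+Y^2)\sum_{j\ge1}\frac1{|z|+j^2}\le C(Y+Y^2)\,|z|^{-1/2}.$$
Combine these bounds with Lemma 4, treating $\rho\le1$ and $\rho\ge1$ separately. On $\Sigma_Y$ we obtain
$$|G-\gamma G_0|\le C\rho^{1-k}+Ce^{CY}, \tag{12}$$
$$|G-\chi_\infty|\le Ce^{CY}|z|^{-1/2}\qquad\text{if }|z|\ge1. \tag{13}$$
Cauchy's estimate applied to (12) gives, for $z\in\Sigma$,
$$|\partial_z(G-\gamma G_0)|\le C\rho^{-k}+C\rho^{-1}e^{CY}\le C\rho^{-k-1/2}+Ce^{CY}. \tag{14}$$
Choose $s_0$ so that the moments $E_se^{CY}=(1-4Cs)^{-a}$ arising here are bounded for $s\le s_0$. Then $M_s$ is holomorphic for $|\arg z|<7\pi/8$.

*Inversion.* Let $\mathcal C_\eta$ be the boundary of $\{z\in\Sigma:|z|\ge1/\eta\}$, oriented upward, and put
$$L_s(\eta)=\frac1{2\pi i}\int_{\mathcal C_\eta}e^{\eta z}\,(M_s(z)-\chi_\infty)\,dz.$$
This is real by symmetry, and it does not depend on the radius of the circular arc. To verify (10) at a point $z_0>0$, fix that radius below $z_0$, integrate first in $\eta$, and apply Cauchy's formula. The decay in (13) justifies both steps.

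On $\mathcal C_\eta$ we have
$$|z|\ge1/\eta,\qquad \int_{\mathcal C_\eta}|e^{\eta z}|\,|dz|=C/\eta. \tag{15}$$
Property 1 follows from (13) and (15).

For $z\in\Sigma$ we have $|\partial_YG_0|\le C\rho^{-k-1}$, and so $|G_0-z^{-k}|\le CY|z|^{-k-1}$. Since $E_sY=4as$, (12) yields
$$|M_s(z)-\chi_\infty-\gamma z^{-k}|\le C\left(|z|^{1-k}+1+s|z|^{-k-1}\right).$$
The inverse Laplace transform of $z^{-k}$ is $\eta^{k-1}/\Gamma(k)$, so (15) gives property 2.

*Positivity.* Now let $m$ be admissible, so that $\gamma>0$ and $k\ge a$. For $z>0$, the substitution $Y=4sz\zeta$ gives
$$E_s[G_0]=z^{a-k}\int_0^\infty e^{-z\zeta}h_s(\zeta)\,d\zeta,\qquad h_s(\zeta)=\frac{\zeta^{a-1}(1+2s\zeta)^{a-1}}{\Gamma(a)\,(1+4s\zeta)^{a+k-1}}.$$
Let $L_s^0$ be the inverse Laplace transform of $E_s[G_0]$. It is given by the same contour integral, because $|G_0|\le C|z|^{-k}$. If $k=a$, then $L_s^0=h_s$. If $k>a$, then
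$$L_s^0(\eta)=\frac1{\Gamma(k-a)}\int_0^\eta(\eta-\zeta)^{k-a-1}h_s(\zeta)\,d\zeta,$$
and we bound this below by restricting to $\zeta\le\eta/(2+2s\eta)$. In both cases,
$$L_s^0(\eta)\ge c\,\eta^{k-1}(1+s\eta)^{-a}. \tag{16}$$

It remains to compare $L_s$ with $\gamma L_s^0$. The density of $Y$ is at most $Cs^{-a}Y^{a-1}$, and $k+\frac12>a$. Therefore, on $\mathcal C_\eta$,
$$E_s\,\rho^{-k-1/2}\le E_s\,(\eta^{-1}+Y)^{-k-1/2}\le C\eta^{k+1/2}\min\{1,(s\eta)^{-a}\}.$$
For $\eta\ge1$ the right side is bounded below by a positive constant, so it also absorbs the expectation of the last term in (14). Integration by parts gives
$$\eta\,\bigl(L_s(\eta)-\gamma L_s^0(\eta)\bigr)=-\frac1{2\pi i}\int_{\mathcal C_\eta}e^{\eta z}\,E_s\bigl[\partial_z(G-\gamma G_0)\bigr]\,dz.$$
By (14) and (15), for $\eta\ge1$,
$$|L_s(\eta)-\gamma L_s^0(\eta)|\le C\eta^{k-3/2}(1+s\eta)^{-a}.$$
This is at most $C\eta^{-1/2}$ times the lower bound in (16), uniformly in $s$. Property 3 follows. ■

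### 4.4 The Classification

We can now prove the main result.

**Theorem 8** *For every $n\ge2$ and $m\ge0$ there is $t_0=t_0(n,m)>0$ such that the following hold for all $0<t<t_0$.*

1. *If $n=3$, or if $m-\lfloor n/2\rfloor+1$ is a non-negative even integer, then $P_t^{(m)}$ is positive-definite on $\mathbb H^n$.*
2. *In every other case, $P_t^{(m)}$ is not positive-definite on any open subset of $\mathbb H^n$.*

**Proof** If $n=3$, then $v_j=(-1)^j/j!$. Thus $P_t^{(m)}$ is the heat kernel multiplied by $e^t\sum_{j\le m}(-t)^j/j!$, which is positive for $t<1$.

Let $n\ne3$, and let $F(t,\xi)$ be the spherical transform of $P_t^{(m)}$. The parametrix is an approximate identity, so $F(t,\xi)\to1$ as $t\to0$ for each $\xi$. Transforming (7) and integrating in time gives
$$e^{(\xi^2+a^2)t}F(t,\xi)=1+\int_0^ts^me^{a^2s}J(s,\xi)\,ds, \tag{17}$$
where $J(s,\xi)=e^{s\xi^2}\,\widehat{g_s\psi_0\chi}(\xi)$. Insert (10) into (9) and evaluate the Gaussian integral in $u$. With $b=2s|\xi|$, the result is
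$$J(s,\xi)=\chi_\infty+\int_0^\infty\frac{L_s(\eta)}{\sqrt{1+4s\eta}}\,\exp\left\{\eta\left(\frac{b^2}{1+4s\eta}-\pi^2\right)\right\}d\eta. \tag{18}$$

*Admissible orders.* Suppose that $s\le s_0$ and $12s\eta_0\le\frac12$. By properties 1 and 2 of Lemma 7, the interval $[0,\eta_0]$ contributes at least $-Ce^{\eta_0b^2}$ to (18). By property 3 the integrand is positive beyond $\eta_0$, and the interval $[2\eta_0,3\eta_0]$ contributes at least $ce^{4\eta_0b^2/3}$. Therefore
$$J(s,\xi)\ge\chi_\infty-Ce^{\eta_0b^2}+ce^{4\eta_0b^2/3}\ge-C',$$
where $C'$ is independent of both $s$ and $\xi$. For small $t$, the right side of (17) is then at least $1-C't^{m+1}e^{a^2t}>0$ at every frequency. This proves part 1.

*Other orders.* Now $\gamma<0$. By property 2 there are $\eta_1\ge1$ and $\kappa\in(0,1]$, independent of $s$, such that
$$L_s(\eta)\le-c\qquad\text{whenever }\eta\ge\eta_1\text{ and }4s\eta\le\kappa.$$
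Property 2 also gives $|L_s(\eta)|\le C\eta^k$ for all $\eta\ge1$. Given $t\le s_0$, choose $\xi$ so that
$$(2t\xi)^2=\pi^2(1+\kappa/2).$$
For $s\le t$ we then have $b^2\le\pi^2(1+\kappa/2)$. The range $\eta\le\eta_1$ contributes at most $C$ to (18). So does the range where $\eta\geq\eta_1$ and $4s\eta\ge\kappa$, because the exponent there is at most $-c\eta$. In the remaining range the integrand is negative. Hence $J(s,\xi)\le C$ for all $s\le t$.

If moreover $s\ge(1-\kappa/16)t$, then $b^2\ge\pi^2(1+\kappa/4)$. For small $t$, the interval on which $\kappa/16\le4s\eta\le\kappa/8$ lies beyond $\eta_1$, and on it the exponent in (18) is at least $c/t$. For these $s$ we get $J(s,\xi)\le C-ce^{c/t}$. Substituting in (17),
$$e^{(\xi^2+a^2)t}F(t,\xi)\le C-c\,t^{m+1}e^{c/t},$$
which is negative for all small $t$. Thus $P_t^{(m)}$ is not positive-definite on $\mathbb H^n$. It is analytic on $\mathbb H^n\times\mathbb H^n$, so by Lemma 1 it is not positive-definite on any open set. ■

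For example, spherical normal distributions on $\mathbb R^3$ form the space $\mathbb H^4$. For small $t$, the kernel
$$\left(\frac r{\sinh r}\right)^{3/2}e^{-r^2/4t}\left(1-\frac{9t}4+\frac{3t}4\cdot\frac{r\coth r-1}{r^2}\right)$$
is positive-definite there. It ceases to be so if the correction of order $t$ is removed, and also if the correction of order $t^2$ is added.

## 5 Discussion and Conclusion

These results show how far the parametrix can stand in for the heat kernel when a Mercer kernel is required. For the multinomial family with at least three outcomes, no choice of order, time or cut-off restores positive-definiteness, and neither does restriction to a small region. For the spherical normal family at small times, the approach succeeds from order $\lfloor n/2\rfloor-1$ onward, and for $n\neq3$ only at alternate orders.

One singularity governs both cases. On the sphere it is the antipodal conjugate point. In hyperbolic space it lies at an imaginary distance, and its sign controls the spectrum at frequencies of order $1/t$ and above, which no fixed number of terms in the small-time expansion at a fixed frequency can detect. None of this affects the results of Lafferty and Lebanon on exact heat kernels, and a particular Gram matrix may be positive-definite even when the kernel is not.

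Two questions remain open. We have not made $t_0(n,m)$ explicit, and Theorem 8 makes no claim about large times. It would also be useful to know whether Theorem 6 extends to centered normal distributions with full covariance matrices. The leading parametrix is elementary there too, but our partial fraction argument is special to rank one.
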